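# A Short Proof of the Error Bound for MCMC with Data Subsampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quiroz, Villani and Kohn (2015) showed that pseudo-marginal MCMC based on a subsample of size $m$ targets a posterior with relative error $O(m^{-1/2})$. Their proof uses four lemmas and three assumed expansions of moment generating functions. This note derives the theorem from one elementary lemma, valid for every $m\ge 2$. The idea is to compare the estimated variance with the sum of squared sampling errors instead of the true variance. Two of the three expansions become unnecessary, and only a one-sided consequence of the third is used. The same argument shows that the rate is attained, and that it improves to $O(m^{-2})$ for a fixed dataset. A misprint in the original bound for posterior moments is also corrected.

**Keywords:** Bayesian inference, Pseudo-marginal MCMC, Data subsampling, Perturbed posterior, Self-normalized sums.

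## 1. Introduction

A Metropolis-Hastings sampler keeps its target when the likelihood is replaced by a positive unbiased estimator (Andrieu and Roberts, 2009). Subsampling naturally gives an unbiased estimator of the log-likelihood instead. Quiroz, Villani and Kohn (2015), henceforth QVK, subtract half of its estimated variance before exponentiating. Their Theorem 1 states that the remaining bias perturbs the likelihood, the marginal likelihood, the posterior and its moments by $O(m^{-1/2})$.

The correction goes back to the penalty method of Ceperley and Dewing (1999), which Nicholls et al. (2012) study by coupling. Quiroz et al. (2019), the published successor of QVK, obtain an integrated error of $O(n^{-1}m^{-2})$ for $n$ observations. That result concerns an estimator with control variates and assumes posterior concentration. Lu et al. (2026) treat a Bessel correction with a fixed number of blocks, using cumulant expansions under an analyticity assumption. Neither theorem contains that of QVK, and the original proof is the only one of it that I know.

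QVK compare the estimated variance with the true variance. They must then show that the moment generating function of the estimation error is nearly Gaussian, and control the exponential moments of two dependent pieces of the variance estimator. This note avoids both tasks. Write the estimation error as a sum $\sum X_i$ of independent centred terms, and compare the estimated variance with $\sum X_i^2$. The two differ by $O(m^{-1})$ in $L^2$. After this replacement, the ratio of estimated to true likelihood is a product of independent factors
$$e^{X_i-X_i^2/2}=1+X_i+O(|X_i|^3),$$
whose expectation can be read off.

The device is borrowed from the theory of self-normalized sums. Expressing a sample variance through $\sum X_i^2$ is classical for Student's statistic (Efron, 1969). The factorization, and a form of Lemma 1(i) below, appear in Jing et al. (2003) and in Shao and Zhou (2016, Equation (2.3) and Lemmas 5.2 and 5.4). McLeish (1974) uses the analogue for characteristic functions. The use of the Cauchy-Schwarz inequality and the passage from likelihood to posterior follow QVK. What is new is the reduction of their theorem to this device. None of these results is assumed in the proof.

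Section 2 states the theorem and derives its hypotheses from those of QVK. Section 3 gives two examples that mark its limits, and Section 4 concludes. Appendix A contains the proof, which does not depend on the examples.

## 2. The posterior error of a sampling-based likelihood estimator

### 2.1. Theory

Let $l(\theta)=\log p(y|\theta)=\sum_{k=1}^n l_k(\theta)$. Let $p(\theta)$ be the prior, $p(y)\in(0,\infty)$ the marginal likelihood and $\pi(\theta)$ the posterior. Draw $m\ge2$ indices $u_i$ independently with $\Pr(u_i=k)=p_k(\theta)>0$, and put $\zeta_i=l_{u_i}/p_{u_i}$, so that $E[\zeta_i]=l$. The estimator of Hansen and Hurwitz (1943) and its estimated variance are
$$\hat l_m=\frac1m\sum_{i=1}^m\zeta_i,\qquad \hat\sigma_z^2=\frac1{m(m-1)}\sum_{i=1}^m(\zeta_i-\hat l_m)^2 .$$
With the dependence on $\theta$ suppressed, write
$$z=\hat l_m-l,\qquad \sigma_\zeta^2=V[\zeta_1]>0,\qquad \sigma_z^2=\sigma_\zeta^2/m,\qquad \gamma_\alpha=E[(\zeta_1-l)^\alpha]/\sigma_\zeta^\alpha .$$
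(When $\sigma_\zeta=0$ the estimator is exact.) The sampler targets $\pi_m(\theta)=p_m(y|\theta)p(\theta)/p_m(y)$, where
$$p_m(y|\theta)=E\big[\exp(\hat l_m-\hat\sigma_z^2/2)\big],\qquad p_m(y)=\int p_m(y|\theta)p(\theta)\,d\theta .$$

The data and the probabilities $p_k$ may be fixed as $m$ grows. They may also vary with $m$ while $\sigma_z^2$ stays bounded, which describes the tuning $\sigma_z^2\approx1$ recommended by QVK. The following assumption covers both regimes.

**Assumption 1.** *There are constants $K$, $S$ and $c$ such that, for all $\theta$ and all $m$ considered,*

i. $\gamma_4\le K$,

ii. $\sigma_z^2\le S$,

iii. $E[\exp(2(\zeta_1-l)/m)]\le 1+c/m$.

**Remark 1** (the hypotheses of QVK imply Assumption 1). QVK assume part (i), a proper prior and three expansions, each uniform in $\theta$ for constant $\lambda$. The first is
$$E\Big[\exp\Big(\lambda\frac{\zeta_1-l}{m}\Big)\Big]=1+\frac{\lambda^2\sigma_z^2}{2m}+\frac{\lambda^3\gamma_3\sigma_z^3}{6m^{3/2}}+o(m^{-3/2}).\tag{2.1}$$
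The other two, which are not needed here, are
$$E[e^{\lambda W}]=1+\frac{\lambda^2}{2}E[W^2]+o(m^{-2})\quad\text{for } W=\frac{z^2-\sigma_z^2}{m-1}\ \text{ and }\ W=\frac{(\zeta_1-l)^2-\sigma_\zeta^2}{m(m-1)}.\tag{2.2}$$

*Part (ii).* When the data vary with $m$, this part defines the regime. QVK use it without listing it in the proofs of their Lemmas 3 and 4, and Section 3.1 shows that their theorem needs it.

For fixed data it follows from (2.1). Fix one large $m$ and let $X=(\zeta_1-l)/m$ and $\tau=\sigma_\zeta/m$. Since $E[X]=0$, Hölder's inequality gives $2E[X^+]=E|X|\ge\tau/\sqrt K$. Jensen's inequality, (2.1) and $|\gamma_3|\le\sqrt K$ then give
$$e^{\tau/\sqrt K}\le E[e^{2X^+}]\le 1+E[e^{2X}]\le 3+2\tau^2+\tfrac43\sqrt K\,\tau^3 .$$
Hence $\tau$, and with it $\sigma_\zeta$, is bounded in $\theta$.

*Part (iii).* Given parts (i) and (ii), take $\lambda=2$ in (2.1). This covers every $m$ for which the remainder is bounded in $\theta$.

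Define
$$C_m(\theta)=\sqrt m\left(\exp\Big(\frac{\sqrt{\gamma_4}\,\sigma_z^3}{2\sqrt m}\Big)-1\right)+\frac{\sigma_z^2}{\sqrt m}\big(E[e^{2z}]\big)^{1/2}.\tag{2.3}$$
Because $E[e^{2z}]=\big(\sum_k p_k\exp(2(l_k/p_k-l)/m)\big)^m$, this constant can be evaluated by sums over the observations. It differs from the constant of QVK, which they evaluate partly by simulation.

**Theorem 1** (Quiroz, Villani and Kohn, 2015). *Let Assumption 1 hold. Then $C_m(\theta)$ and*
$$D_m(\theta)=\frac{p(y)}{p_m(y)}\Big(C_m(\theta)+\sup_\theta C_m(\theta)\Big)$$
*are positive and bounded uniformly in $m$ and $\theta$, and the following inequalities hold.*

i. *For every $\theta$,*
$$\frac{|p_m(y|\theta)-p(y|\theta)|}{p(y|\theta)}\le\frac{C_m(\theta)}{\sqrt m}.$$

ii. *The marginal likelihood satisfies*
$$\frac{|p_m(y)-p(y)|}{p(y)}\le\frac{\sup_\theta C_m(\theta)}{\sqrt m}.$$

iii. *For every $\theta$,*
$$|\pi_m(\theta)-\pi(\theta)|\le\frac{D_m(\theta)}{\sqrt m}\,\pi(\theta).$$

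iv. *Let $\tilde D=\sup_\theta D_m(\theta)$. For every $\pi$-integrable $h$,*
$$\left|\int h(\theta)\pi_m(\theta)\,d\theta-\int h(\theta)\pi(\theta)\,d\theta\right|\le\frac{\tilde D}{\sqrt m}\int|h(\theta)|\pi(\theta)\,d\theta ,$$
*and so $\int|\pi_m(\theta)-\pi(\theta)|\,d\theta\le\tilde D/\sqrt m$.*

*Suppose in addition that $p(y|\theta)/p(y)\le L$ for a constant $L\ge1$, and replace $C_m$ by $LC_m$ throughout. Then (i)-(iv) still hold, and (iv) also holds for every prior-integrable $h$ with $\int|h(\theta)|p(\theta)\,d\theta$ on the right.*

**Remark 2.** QVK print part (iv) with the prior on the right, although their argument integrates part (iii) and so produces the posterior. The last statement of Theorem 1 gives the printed form whenever the likelihood is bounded, as it is in both of their applications. Section 3.2 shows that the printed form is false in general.

### 2.2. The order of the error

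The proof also yields two refinements.

**Corollary 1.** *Let Assumption 1 hold.*

i. *If the data and the probabilities $p_k$ do not depend on $m$, all bounds in Theorem 1 are $O(m^{-2})$.*

ii. *In either regime, uniformly in $\theta$,*
$$\frac{p_m(y|\theta)}{p(y|\theta)}=1-\frac{\gamma_3\sigma_z^3}{3\sqrt m}+O(m^{-1}).$$

The order in part (i) agrees with the fixed-data orders that Quiroz et al. (2019) and Lu et al. (2026) obtain for their estimators.

## 3. Examples

Both examples have $n=2$. Any functions $l_1$ and $l_2$ arise from a model: let $y_k$ be uniform on an interval of length $e^{-l_k(\theta)}$ centred at zero, and observe $y_1=y_2=0$.

### 3.1. A skewed population

Fix $l(\theta)$ and $\sigma>0$. Let $(p_1,p_2)=(1/3,2/3)$, $(\xi_1,\xi_2)=(\sqrt2,-1/\sqrt2)$ and $l_k=p_k(l+\sigma\sqrt m\,\xi_k)$. Then $\sigma_z=\sigma$, $\gamma_3=1/\sqrt2$ and $\gamma_4=3/2$.

The $\xi_k$ are bounded, and by Hoeffding's inequality $z$ has sub-Gaussian tails uniformly in $m$. Taylor's theorem therefore gives (2.1) with remainder $O(m^{-2})$ and (2.2) with remainder $O(m^{-3})$, locally uniformly in $\lambda$. By Corollary 1(ii),
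$$\sqrt m\,\left|\frac{p_m(y|\theta)}{p(y|\theta)}-1\right|\longrightarrow\frac{\sigma^3}{3\sqrt2},\tag{3.1}$$
so the rate $m^{-1/2}$ is attained under the hypotheses of QVK.

To see that $\sigma_z$ must be bounded, choose $m_1<m_2<\cdots$ as follows. For $\sigma=j$, $m\ge m_j$ and $|\lambda|\le j$, require the remainders in (2.1) and (2.2) to be at most $m^{-3/2}/j$ and $m^{-2}/j$ in absolute value, and the left side of (3.1) to exceed $j^3/5$. Now use $\sigma=j$ for $m_j\le m<m_{j+1}$. Then $\gamma_4=3/2$, (2.1) and (2.2) all still hold, but no bounded $C_m$ satisfies Theorem 1(i).

### 3.2. An unbounded likelihood

Take the uniform prior on $(0,1)$, $p_1=p_2=1/2$, and
$$e^{l(\theta)}=\frac1{2\sqrt\theta},\qquad a(\theta)=2+\sin(1/\theta),\qquad l_1=\frac{l+a}2,\qquad l_2=\frac{l-a}2 .$$
Then $\pi(\theta)=1/(2\sqrt\theta)$. Since $\zeta_1-l=\pm a(\theta)$ is uniformly bounded and $\gamma_4=1$, all hypotheses of QVK hold.

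Fix $m\ge 2$. We have $\pi_m(\theta)/\pi(\theta)=g(a(\theta))$, where $g(a)=E[e^{z-\hat\sigma_z^2/2}]/p_m(y)$ is analytic in $a\in\mathbb R$. The event that every draw selects the first observation gives $g(a)\ge 2^{-m}e^a/p_m(y)$. Thus $g$ is not constant, and $g(a_0)\neq1$ for some $a_0\in[1,3]$.

Choose $\theta_j\to0$ with $a(\theta_j)=a_0$. Then $|\pi_m(\theta_j)-\pi(\theta_j)|\to\infty$. The printed form of part (iv), applied to indicators of intervals shrinking to $\theta_j$, would bound these numbers by $\tilde D/\sqrt m$. It therefore fails for every finite $\tilde D$.

## 4. Conclusions and future research

The error bound of QVK follows from a cubic estimate for $e^{x-x^2/2}$ and the orthogonality of the products $X_iX_j$. The argument needs no Gaussian approximation and no exponential moments of the variance estimator. It identifies the skewness of the sampled terms as the leading source of bias.

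Like the original theorem, it concerns a subsample size chosen before sampling. The product form suggests that a martingale argument might also handle the adaptive subsample sizes that QVK use in practice.

## References

Andrieu, C. and Roberts, G. O. (2009). The pseudo-marginal approach for efficient Monte Carlo computations. *The Annals of Statistics*, 37(2):697–725.

Ceperley, D. M. and Dewing, M. (1999). The penalty method for random walks with uncertain energies. *The Journal of Chemical Physics*, 110(20):9812–9820.

Efron, B. (1969). Student's t-test under symmetry conditions. *Journal of the American Statistical Association*, 64(328):1278–1302.

Hansen, M. H. and Hurwitz, W. N. (1943). On the theory of sampling from finite populations. *The Annals of Mathematical Statistics*, 14(4):333–362.

Jing, B.-Y., Shao, Q.-M., and Wang, Q. (2003). Self-normalized Cramér-type large deviations for independent random variables. *The Annals of Probability*, 31(4):2167–2215.

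Lu, Y., Lee, J. E., and Nicholls, G. K. (2026). Bessel-debiased pseudo-marginal MCMC for generalised Bayesian inference. *arXiv:2608.16573*.

McLeish, D. L. (1974). Dependent central limit theorems and invariance principles. *The Annals of Probability*, 2(4):620–628.

Nicholls, G. K., Fox, C., and Muir Watt, A. (2012). Coupled MCMC with a randomized acceptance probability. *arXiv:1205.6857*.

Quiroz, M., Kohn, R., Villani, M., and Tran, M.-N. (2019). Speeding up MCMC by efficient data subsampling. *Journal of the American Statistical Association*, 114(526):831–843.

Quiroz, M., Villani, M., and Kohn, R. (2015). Speeding up MCMC by efficient data subsampling. Research Report 2015:4, Department of Statistics, Stockholm University.

Shao, Q.-M. and Zhou, W.-X. (2016). Cramér type moderate deviation theorems for self-normalized processes. *Bernoulli*, 22(4):2029–2079.

## Appendix A. Proof of Theorem 1

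Put $X_i=(\zeta_i-l)/m$. These variables are independent and identically distributed with mean zero and variance $\sigma_z^2/m$, and $z=\sum_i X_i$. Let
$$Q=\sum_{i=1}^m X_i^2,\qquad r(\theta)=\frac{p_m(y|\theta)}{p(y|\theta)}=E\big[e^{z-\hat\sigma_z^2/2}\big].$$
The lemma below does not use Assumption 1.

**Lemma 1.** *For every $m\ge2$ and every $\theta$,*

i. $\displaystyle \big|E[e^{z-Q/2}]-1\big|\le\exp\Big(\frac{\sqrt{\gamma_4}\,\sigma_z^3}{2\sqrt m}\Big)-1$,

ii. $\displaystyle \big|r(\theta)-E[e^{z-Q/2}]\big|\le\frac{\sigma_z^2}{m}\big(E[e^{2z}]\big)^{1/2}$.

*Proof.* For (i), let $f(x)=e^{x-x^2/2}=e^{(1-t^2)/2}$, where $t=x-1$. Then $f\le\sqrt e<2$, and $|t|f\le1$ because $t^2\le e^{t^2-1}$. Hence $|f''(x)|=|x|\,|t-1|\,f(x)\le3|x|$. Since $f(0)=f'(0)=1$, integrating twice gives
$$|f(x)-1-x|\le|x|^3/2\qquad\text{for all real }x .$$
By independence, $E[e^{z-Q/2}]=(1+\delta)^m$ with $\delta=E[f(X_1)-1-X_1]$. By Cauchy-Schwarz,
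$$|\delta|\le\tfrac12E|X_1|^3\le\tfrac12\big(E[X_1^2]\,E[X_1^4]\big)^{1/2}=\frac{\sqrt{\gamma_4}\,\sigma_z^3}{2m^{3/2}} .$$
Part (i) now follows from $|(1+\delta)^m-1|\le(1+|\delta|)^m-1\le e^{m|\delta|}-1$.

For (ii), expanding the squares in $\hat\sigma_z^2$ gives $\hat\sigma_z^2=(mQ-z^2)/(m-1)$, so that
$$Q-\hat\sigma_z^2=\frac{2}{m-1}\sum_{i<j}X_iX_j .\tag{A.1}$$
The products $X_iX_j$ with $i<j$ are centred and orthogonal. Therefore
$$E\big[(Q-\hat\sigma_z^2)^2\big]=\frac{4}{(m-1)^2}\binom m2\frac{\sigma_z^4}{m^2}\le\frac{4\sigma_z^4}{m^2}.$$
Both $Q$ and $\hat\sigma_z^2$ are nonnegative, and $v\mapsto e^{-v/2}$ has Lipschitz constant $1/2$ on $[0,\infty)$. By Cauchy-Schwarz again,
$$\big|r(\theta)-E[e^{z-Q/2}]\big|\le\tfrac12E\big[e^z\,|Q-\hat\sigma_z^2|\big]\le\frac{\sigma_z^2}{m}\big(E[e^{2z}]\big)^{1/2}.\qquad\square$$

*Proof of Theorem 1.* Adding the two parts of Lemma 1 gives $|r(\theta)-1|\le C_m(\theta)/\sqrt m$, which is part (i). Let $\bar r=p_m(y)/p(y)$. By the definitions,
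$$\bar r=\int r(\theta)\pi(\theta)\,d\theta,\qquad \pi_m(\theta)-\pi(\theta)=\frac{(r(\theta)-1)-(\bar r-1)}{\bar r}\,\pi(\theta).$$
The first identity gives part (ii), and the second then gives part (iii). Multiplying part (iii) by $|h|$ and integrating gives part (iv), whose final inequality is the case $h=1$.

It remains to bound the constants. Assumption 1(iii) gives $E[e^{2z}]\le(1+c/m)^m\le e^c$. By convexity, $\sqrt m\,(e^{b/\sqrt m}-1)\le e^b-1$ for $b\ge0$. Hence
$$0<C_m(\theta)\le\bar C:=\exp\big(\tfrac12\sqrt K\,S^{3/2}\big)-1+Se^{c/2}.$$
By (A.1), $E[\hat\sigma_z^2]=E[Q]=\sigma_z^2$, so Jensen's inequality gives $r(\theta)\ge e^{-\sigma_z^2/2}\ge e^{-S/2}$. Thus $\bar r\ge e^{-S/2}$ and $0<D_m(\theta)\le2e^{S/2}\bar C$.

For the last statement, replacing $C_m$ by $LC_m$ multiplies every bound by $L\ge1$, and $\pi(\theta)\le Lp(\theta)$. $\square$

*Proof of Corollary 1.* For fixed data, Assumption 1(ii) at any one $m$ bounds $\sigma_\zeta$. So $\sigma_z^2=O(m^{-1})$ uniformly in $\theta$, and (2.3) gives $C_m=O(m^{-3/2})$. Together with $\bar r\ge e^{-S/2}$, this proves (i).

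For (ii), we have $f''(0)=0$ and $f'''(0)=-2$, and $f^{(4)}$ is bounded. Taylor's theorem gives
$$\delta=-\tfrac13E[X_1^3]+O\big(E[X_1^4]\big)=-\frac{\gamma_3\sigma_z^3}{3m^{3/2}}+O(m^{-2})$$
uniformly in $\theta$. Since $m\delta=O(m^{-1/2})$, we have $(1+\delta)^m=1+m\delta+O(m^{-1})$. By Lemma 1(ii), $r(\theta)$ differs from $(1+\delta)^m$ by $O(m^{-1})$. $\square$
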